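\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}

\title{Boundary-Free Reward Adaptation for Preference Modeling\\ under Arbitrary Human Caution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward models for Reinforcement Learning from Human Feedback (RLHF) can use response times to measure the strength of a preference. However, a slow answer may come from a weak preference or from a careful human. Existing reward estimators separate the two by assuming that all comparisons share one decision boundary. In this work, every comparison has its own unknown boundary, which may depend on the query and on the past. We show that neither binary labels nor finitely many response-time moments then identify the reward. Our main result is an explicit convex loss of one choice and one response time whose expectation is uniquely minimized at the true reward difference, for every boundary at once. The loss is built by M\"obius inversion and has no tuning parameter. Given $N$ independent comparisons in dimension $d$, with boundaries of order $\alpha$ and mistake rate at least $\eta$, its minimizer has squared error $\mathcal{O}(d/(\alpha^2\eta N))$. Adaptive adversarial boundaries cost at most a further factor $\log(e/\eta)$. We prove that the first rate is minimax optimal, and that a looped linear-attention block attains it in context. It is also the rate of a Bradley--Terry learner who is told every boundary.
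\end{abstract}

\section{Introduction}

Reinforcement Learning from Human Feedback (RLHF) learns a reward from pairwise comparisons. Since rewards differ across people, Sun, Xu and Wei \cite{sun} propose to infer the reward of a new human from demonstrations in the context of a transformer. They prove that a linear-attention layer is biased when it sees only binary labels, and that response times remove the bias. Their positive result uses the drift--diffusion model \cite{ratcliff}, in which a human gathers noisy evidence until it reaches a decision boundary. It needs many responses to each query, and it needs the same boundary in all of them.

In practice, however, the boundary measures caution, and caution changes. People raise it after an error \cite{dutilh} and when the options conflict \cite{cavanagh}. A long response time may therefore indicate indifference or care. Each comparison brings one new observation and one new unknown, which is the incidental-parameter problem of Neyman and Scott \cite{ns}. This raises a basic question for reward learning: \emph{do response times still reveal the reward when the human's caution is unknown and changes on every comparison?}

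We first show that the usual signals do not. Binary labels no longer identify the reward, and they lose the parametric rate even for choosing the better response. Averaged choices and response times also fail, whatever finite number of moments is kept. These statements hold for every architecture.

The central finding of this paper is that the answer is nevertheless yes, and that the boundaries need not be estimated. We construct a convex loss whose expectation is minimized at the true reward difference for every value of the boundary. Like the logistic loss, it is evaluated on one comparison at a time and can be used with any reward model. For linear rewards it gives the parametric rate from a single response per query, even when an adversary sets the boundaries.

We also determine the cost of this robustness. For independent comparisons with boundaries in a range $[\alpha,3\alpha]$, our upper and lower bounds agree up to an absolute constant. Both equal the error of a learner who sees no response times but knows the Bradley--Terry temperature of each comparison. In this sense, observing the response time is worth as much as observing the human's caution.

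\subsection*{Related Work}

\paragraph{Reward modeling with response times.}
Li et al.\ \cite{li} and Sawarni et al.\ \cite{sawarni} estimate rewards through the ratio of mean choice to mean response time. Echenique, Fallah and Jordan \cite{efj} give a quadratic loss for this ratio and prove a $1/N$ rate from single responses. The ratio is the reward difference divided by the boundary, so these methods recover the reward when the boundary is common to all comparisons. The closest work on unknown boundaries is by Echenique, Fallah, Huang and Jordan \cite{efhj}, who estimate a population-average reward together with one common boundary. They note that unobserved variation in the boundary affects their estimator, and suggest fitting one boundary per observed group. We study the complementary problem of one reward and a separate boundary for each observation. Fudenberg et al.\ \cite{fnss} identify a boundary that moves within a trial but is the same across trials. Al\'os-Ferrer et al.\ \cite{afn} recover ordinal preferences under weak assumptions.

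\paragraph{Unknown noise levels and incidental parameters.}
Without response times, our model is a heteroskedastic binary choice model \cite{manski}. The failure of root-$N$ estimation \cite{chamberlain} and the cube-root rate \cite{kp} are classical there, and Theorem~\ref{thm:binary} is a version of these facts for our setting. Xing \cite{xing} shows that query-dependent attention makes rewards unidentifiable from labels, and names the use of response times for identification as a direction for future work. Removing incidental parameters by unbiased estimating functions is an established strategy \cite{lindsay,amari}. The link between Brownian exit times and the Dirichlet character modulo $4$ is also known \cite{bpy}. To our knowledge, the boundary-free estimating function, its convex potential and the resulting minimax rate are new.

\paragraph{In-context learning.}
Our transformer uses the attention layer of \cite{zhang,sun}, and the known idea that stacked layers can run gradient descent on a loss defined by the context \cite{ahn,bai}. Our contribution to this construction is the loss.

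\section{In-Context Learning Framework for RLHF with Varying Caution}

\subsection{Human Preference Model}

A human has a reward parameter $\theta\in\R^d$. A query consists of a prompt and two responses, and $\phi\in\R^d$ denotes the difference of their features. The reward difference is $v=\phi^\top\theta$. Given a boundary $a>0$ and a standard Brownian motion $W$, the response time and the choice are
\[
t=\inf\{\tau>0:\ |v\tau+W(\tau)|=a\},\qquad z=\sign\bigl(vt+W(t)\bigr).
\]
We write $\PP_{v,a}$ and $\E_{v,a}$ for the law of $(z,t)$ and its expectation. The model of \cite{sun} is the case $a=1/2$.

Let $\chi(n)=0,1,0,-1$ for $n\equiv0,1,2,3\pmod 4$, and let $g_a(t)=a(2\pi t^3)^{-1/2}e^{-a^2/(2t)}$. We use the following standard formulas \cite{bs}. For $\zeta=\pm1$ and $r\ge0$,
\begin{gather}
\PP_{v,a}(z=\zeta,\ t\in dt)=e^{\zeta av-v^2t/2}f_a(t)\,dt,\qquad
0<f_a=\sum_{n\ge1}\chi(n)g_{na}\le g_a,\label{eq:law}\\
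\int_0^\infty e^{-r^2t/2}f_a(t)\,dt=\frac1{2\cosh(ar)}.\label{eq:laplace}
\end{gather}
In particular, $z$ and $t$ are independent under $\PP_{v,a}$, and $\E_{v,a}t=a\tanh(av)/v\le a^2$. The choice follows the Bradley--Terry model $\PP_{v,a}(z=1)=\sigma(2av)$, where $\sigma$ is the sigmoid. The probability of the less likely choice is the \emph{mistake rate}
\[
\eta(v,a):=\sigma(-2a|v|)\in\bigl[\tfrac12e^{-2a|v|},\ e^{-2a|v|}\bigr].
\]

The learner observes $N$ demonstrations $(\phi_l,z_l,t_l)$, with one response per query. Let $\mathcal F_l$ be the complete history of the first $l$ comparisons. In comparison $l$, the feature $\phi_l\sim P_\phi$ is drawn independently of $\mathcal F_{l-1}$, and we put $v_l=\phi_l^\top\theta$. The unobserved boundary $a_l$ is then chosen by an arbitrary randomized rule that may use $\theta$, $\phi_l$ and $\mathcal F_{l-1}$. Finally, $(z_l,t_l)$ is drawn from $\PP_{v_l,a_l}$. We call the rule \emph{memoryless} if it does not use $\mathcal F_{l-1}$.

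We write $\Sigma=\E[\phi\phi^\top]$ and $\|x\|_A^2=x^\top Ax$. Thus $\|\hat\theta-\theta\|_\Sigma^2$ is the mean squared error of the predicted reward difference on a new query.

\subsection{Limits of Fixed-Boundary Modeling}

Under $\PP_{v,a}$, the expected logistic loss $-\log\sigma(2zu)$ is minimized at $u=av$. The expected quadratic loss $tu^2/2-zu$ of \cite{efj} is minimized at $u=v/a$, which is also the limit of the label used in \cite{sun}. A common boundary only rescales the learned reward, but a varying boundary distorts it.

For example, let $\theta=(1,1.2)$ and let the demonstrations have features $e_1$ and $e_2$. With boundaries $1$ and $1.5$ on these features, the ratio method learns $(1,0.8)$. With the boundaries exchanged, the logistic loss learns $(1.5,1.2)$. Both estimates select the wrong response on the query $e_2-e_1$.

\subsection{In-Context Reward Adaptation via Looped Attention}\label{sec:arch}

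Each demonstration token stores $(\phi_l,z_l,t_l)$ and a scalar prediction $u_l$, initially zero. The query token stores $\phi_q$ and $u_q$, also initially zero. A block applies a fixed feed-forward map $\psi$ to each demonstration, followed by linear attention:
\begin{equation}\label{eq:block}
u_l\ \leftarrow\ u_l+\frac1N\sum_{j=1}^N\psi(u_j;z_j,t_j)\,\phi_j^\top U\phi_l,\qquad l\in\{1,\dots,N,q\}.
\end{equation}
The output is $u_q$ after $T$ repetitions. The predictors of \cite{sun} correspond to $T=1$, with $\psi$ equal to the label or to the ratio of averaged label and averaged time.

\section{Impossibility of Reward Adaptation from Labels or Moments}

Binary labels depend on the reward only through $a\phi^\top\theta$, so they cannot determine its scale. One might hope that they remain sufficient for choosing responses. For a decision rule $h:\R^d\to\{\pm1\}$, define the expected lost reward
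\[
\Reg_\theta(h)=\E_\phi\bigl[|\phi^\top\theta|\,\one\{h(\phi)\ne\sign(\phi^\top\theta)\}\bigr].
\]
Even a slight variation in caution rules out the rate $d/N$ (see Appendix~\ref{app:binary} for the proof).

\begin{theorem}[Failure of Binary Preferences]\label{thm:binary}
Let $d\ge2$, $\varepsilon\in(0,1]$ and $N\ge d^{5/2}$. Let $P_\phi$ be uniform on $[-1,1]\times\{\pm1\}^{d-1}$. For every learner that maps $(\phi_l,z_l)_{l\le N}$ to a rule $\hat h$, there are a parameter $\theta$ with $\theta_1=1$ and $\sum_{j\ge2}|\theta_j|\le1/2$, and a boundary function $a(\phi)\in[1,1+\varepsilon]$, such that
\[
\E\Reg_\theta(\hat h)\ge c\,(\varepsilon d/N)^{2/3},
\]
where $c>0$ is an absolute constant.
\end{theorem}

A natural remedy is to repeat each query, as in \cite{li,sun}, and to keep more moments of the responses. This does not help when the boundary varies between repetitions (see Appendix~\ref{app:moments}).

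\begin{theorem}[Failure of Response-Time Moments]\label{thm:moments}
Fix an integer $m\ge0$, a drift $v\ne0$, and an interval $I\subset(0,\infty)$ of positive length. There is a boundary distribution $\pi$ on $I$ with the following property. For every $v'$ close enough to $v$, some boundary distribution $\pi'$ on $I$ makes $(v',\pi')$ and $(v,\pi)$ give the same values of $\E[t^j]$ and $\E[zt^j]$ for all $0\le j\le m$.
\end{theorem}

Thus no decoder, linear or otherwise, recovers the reward from these averages. The statistic in the next section avoids this obstruction by changing with the candidate reward.

\section{In-Context Reward Adaptation with a Boundary-Free Loss}

Let $\mu$ be the M\"obius function, and define
\[
M(x)=\sum_{n\ge1}\mu(n)\chi(n)e^{-n^2x^2/2}
=e^{-x^2/2}+e^{-9x^2/2}-e^{-25x^2/2}+e^{-49x^2/2}+\cdots,\qquad x>0.
\]
We have $1/(2\cosh x)=\sum_{j\ge1}\chi(j)e^{-jx}$, where the terms with $j\ge3$ come from reflections in the two boundaries. Since $\chi$ is completely multiplicative, M\"obius inversion removes them:
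\begin{equation}\label{eq:mobius}
\sum_{n\ge1}\frac{\mu(n)\chi(n)}{2\cosh(nx)}=\sum_{j\ge1}\chi(j)e^{-jx}\sum_{n\mid j}\mu(n)=e^{-x},\qquad x>0.
\end{equation}
All sums converge absolutely. Combining \eqref{eq:law}, \eqref{eq:laplace} and \eqref{eq:mobius}, we obtain for $s>|v|$ and $\zeta=\pm1$ the key identity
\begin{equation}\label{eq:key}
\E_{v,a}\Bigl[\one\{z=\zeta\}\,e^{v^2t/2}M\bigl((s+\zeta v)\sqrt t\bigr)\Bigr]
=e^{\zeta av}e^{-a(s+\zeta v)}=e^{-as}.
\end{equation}
The statistic on the left does not involve $a$, and the value on the right does not involve $\zeta$. Subtracting the two cases therefore gives an equation for $v$ that holds for every boundary. It remains to average over $s$ so that this equation becomes the first-order condition of a convex loss.

\paragraph{Loss construction.}
For $y\in\R$, define
\begin{equation}\label{eq:H}
H(y)=e^{y^2/2}\int_{2|y|}^\infty(s^2-y^2)\,M(s+y)\,ds,\qquad \Lambda(y)=\int_y^\infty H(x)\,dx.
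\end{equation}
Equation \eqref{eq:Hn} below gives $H$ as a series in Gaussian tail functions. The loss of a predicted reward difference $u$, and its negative derivative in $u$, are
\begin{equation}\label{eq:loss}
\ell(u;z,t)=t^{-2}\Lambda(zu\sqrt t),\qquad \psi(u;z,t)=z\,t^{-3/2}H(zu\sqrt t).
\end{equation}
The following theorem is our main result (see Appendix~\ref{app:loss}).

\begin{theorem}[Boundary-Free Convex Loss]\label{thm:loss}
Let $k(y)=1$ for $y\le0$ and $k(y)=(1+4y^2)e^{-4y^2}$ for $y>0$. The following hold for all $u,v\in\R$ and all $a>0$.
\begin{enumerate}
\item[(i)] $\Lambda$ is positive, decreasing and twice continuously differentiable, with $k\le\Lambda''\le\frac72k$. In particular, $\ell(\cdot\,;z,t)$ is strictly convex.
\item[(ii)] $\E_{v,a}\,\psi(v;z,t)=0$.
\item[(iii)] The expected loss is uniquely minimized at the true reward difference:
\[
\E_{v,a}\,\ell(u;z,t)-\E_{v,a}\,\ell(v;z,t)\ \ge\ \frac{\eta(v,a)}{2a^2}\,(u-v)^2.
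\]
\item[(iv)] $\E_{v,a}\,\psi(v;z,t)^2\le C\,\eta(v,a)\,(1+a|v|)^4/a^6$ for an absolute constant $C$.
\end{enumerate}
\end{theorem}

The loss resembles a smoothed squared hinge. It grows like $u^2/t$ when the prediction contradicts the choice, and decays quickly when they agree.

Part (iii) can be averaged over any boundary distribution bounded away from zero. Hence the law of one choice and one response time identifies $v$ among all such mixtures, in contrast to Theorem~\ref{thm:moments}. Part (iii) also holds separately for each query and does not use linearity. In any class of reward models that contains the truth, the true reward differences therefore minimize the population loss, however caution depends on the query.

\paragraph{Estimation from one response per query.}
For linear rewards, let
\[
L_N(\vartheta)=\frac1N\sum_{l=1}^N\ell(\phi_l^\top\vartheta;z_l,t_l),\qquad
\hat\theta=\arg\min_{\vartheta\in\R^d}L_N(\vartheta).
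\]
This convex program uses none of the quantities $\Sigma,B,\alpha,\rho,\eta$ in the next theorem (see Appendix~\ref{app:rate}).

\begin{theorem}[Parametric Rate under Arbitrary Boundaries]\label{thm:rate}
Assume that the following conditions hold almost surely for every $l$:
\begin{enumerate}
\item $\Sigma$ is invertible and $\phi_l^\top\Sigma^{-1}\phi_l\le B^2$;
\item $a_l\in[\alpha,\rho\alpha]$, where $\alpha>0$ and $\rho\ge1$;
\item $\eta_l:=\E[\eta(v_l,a_l)\mid\mathcal F_{l-1},\phi_l]\ge\eta>0$.
\end{enumerate}
Let $\kappa=1$ if the boundary rule is memoryless, and $\kappa=\log(e/\eta)$ otherwise. There is a constant $C$, depending only on $\rho$, such that the following holds for $\delta\in(0,1)$ and $N\ge CB^2d\kappa/(\delta\eta)$. With probability at least $1-\delta$, the minimizer $\hat\theta$ exists, is unique, and satisfies
\[
\|\hat\theta-\theta\|_\Sigma^2\le\frac{C\kappa}{\delta}\cdot\frac{d}{\alpha^2\eta N}.
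\]
\end{theorem}

Condition 3 excludes no human, since it always holds with $\eta=\sigma(-2\rho\alpha B\|\theta\|_\Sigma)$. On the instances of Theorem~\ref{thm:binary}, the rule $\sign(\phi^\top\hat\theta)$ has regret $\mathcal O(d/N)$ in probability (see Appendix~\ref{app:binary}). Response times therefore improve the exponent of $N$ over every learner that uses labels alone.

\paragraph{In-context adaptation to unseen humans.}
With the map $\psi$ of \eqref{eq:loss}, the block \eqref{eq:block} performs a preconditioned gradient step on $L_N$. This gives the following statement (see Appendix~\ref{app:icl}).

\begin{corollary}[Boundary-Free In-Context Adaptation]\label{cor:icl}
There are constants $c,C>0$, depending only on $\rho$, with the following property. Under the conditions of Theorem~\ref{thm:rate}, take
\[
U=\frac{c\,\delta\alpha^2}{d\log(e/\eta)}\,\Sigma^{-1},\qquad T\ge\frac{CdB\log(4N)}{\delta\eta}.
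\]
Then, with probability at least $1-\delta$ over the demonstrations,
\[
\E_{\phi_q\sim P_\phi}\bigl(u_q-\phi_q^\top\theta\bigr)^2\le\frac{C\kappa}{\delta}\cdot\frac d{\alpha^2\eta N}.
\]
\end{corollary}

The same weights serve every reward and every boundary rule that satisfy the conditions. No population distribution of humans is involved.

\section{Optimality of Boundary-Free Adaptation}

The factor $1/\eta$ is exponential in the strength of the preference. With a fixed boundary, response times remove this factor \cite{sawarni,efj}. We show that with varying boundaries no method can remove it (see Appendix~\ref{app:lower}).

\begin{theorem}[Minimax Optimality]\label{thm:lower}
Let $P_\phi$ be uniform on the standard basis of $\R^d$, and let $\alpha>0$ and $\eta\in(0,1/4]$. Let $\mathcal P$ consist of all pairs of a parameter $\theta$ and a memoryless boundary rule that satisfy conditions 2 and 3 of Theorem~\ref{thm:rate} with $\rho=3$. There is an absolute constant $c>0$ such that every sequence of estimators $\tilde\theta_N$ based on $(\phi_l,z_l,t_l)_{l\le N}$ satisfies
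\[
\liminf_{N\to\infty}\ \sup_{\mathcal P}\ \PP\Bigl(\|\tilde\theta_N-\theta\|_\Sigma^2>\frac{c\,d}{\alpha^2\eta N}\Bigr)\ge\frac12.
\]
\end{theorem}

The proof changes the reward and the distribution of caution together, in a way that leaves the times of correct responses almost unchanged. Only the mistakes then reveal the size of the reward.

Table~\ref{tab} compares the resulting rates. Its first row follows from the Fisher information for $v$ when $a$ is known. This information is $4a^2\eta(v,a)(1-\eta(v,a))$ for the label alone, and $\E_{v,a}t$ for the label and the time together.

\begin{table}[h]
\centering
\caption{Order of the optimal squared error for large $N$ in the setting of Theorem~\ref{thm:lower}}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Boundaries & Labels only & Labels and response times\\
\midrule
Revealed to the learner & $d/(\alpha^2\eta N)$ & $d\log(1/\eta)/(\alpha^2N)$\\
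Hidden & not identifiable & $d/(\alpha^2\eta N)$ (Theorems~\ref{thm:rate} and \ref{thm:lower})\\
\bottomrule
\end{tabular}
\end{table}

\section{Limitations}

As in \cite{sun}, the evidence starts at zero, the boundary is constant within a comparison, and the decision time is observed. Reading and motor delays must therefore be known and subtracted. The loss gives large weight to very fast responses, so it is sensitive to accidental clicks outside the model. Each context is assumed to have one reward parameter. Corollary~\ref{cor:icl} is a construction with an exact feed-forward map, and does not show that pretraining finds it. We have not optimized the dependence on $\delta$ and $\rho$, and we do not know whether adaptive boundaries require the factor $\log(e/\eta)$. Our results are theoretical, and the loss has not been tested on human data.

\section{Conclusion}

We studied reward adaptation when the human's caution changes arbitrarily between comparisons. Labels and finitely many response-time moments cannot separate caution from preference. One explicit convex loss separates them exactly, using a single timed response per query. It can be minimized in context, and for independent comparisons it attains the minimax rate, which is the rate of a Bradley--Terry learner who knows every temperature.

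\appendix

\section{Proof of Theorem \ref{thm:binary}}\label{app:binary}

\begin{proof}
Write $\phi=(x,\xi)$ with $x\in[-1,1]$ and $\xi\in\{\pm1\}^{d-1}$, and let $s=\frac14(\varepsilon d/N)^{1/3}$. Then $s\sqrt d\le1/4$. By comparison of volumes, the unit ball of $\R^{d-1}$ contains a $1/4$-separated set $\mathcal W$ of size at least $4^{d-1}$. For $w\in\mathcal W$, put $\theta_w=(1,sw)$ and $D_w=sw^\top\xi$. Then $|D_w|\le1/4$ and $\E|D_w|^3\le(\E D_w^2\,\E D_w^4)^{1/2}\le\sqrt3s^3$.

Let $a_0=1+\varepsilon/2$. Define $a_w(\phi)=a_0x/(x+D_w)$ if $|D_w|<\varepsilon|x|/4$, and $a_w(\phi)=a_0$ otherwise. This function takes values in $[1,1+\varepsilon]$. Let $P_w$ be the resulting law of $(\phi,z)$, and let $Q$ be the law with log-odds $2a_0x$. The two log-odds agree in the first case and differ by $2a_0D_w$ in the second. Given $\xi$, the second case has probability at most $4|D_w|/\varepsilon$. The divergence between Bernoulli laws is at most one eighth of the squared difference of their log-odds. Hence
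\[
N\,\mathrm{KL}(P_w\|Q)\le\frac{2Na_0^2\,\E|D_w|^3}{\varepsilon}\le\frac{8Ns^3}\varepsilon=\frac d8\le\frac14\log|\mathcal W|.
\]
By Fano's inequality, every estimator of a uniformly chosen $w$ errs with probability at least $1-\frac14-\log2/\log|\mathcal W|\ge\frac14$.

Let $w\ne w'$. When $x$ lies between $-D_w$ and $-D_{w'}$, any rule $h$ is wrong for one of the two parameters. Integrating $\min(|x+D_w|,|x+D_{w'}|)$ over this interval gives
\[
\Reg_{\theta_w}(h)+\Reg_{\theta_{w'}}(h)\ge\tfrac18\E(D_w-D_{w'})^2\ge s^2/128.
\]
So a rule with regret below $s^2/256$ determines $w$. It follows that $\E\Reg_{\theta_w}(\hat h)\ge s^2/1024$ for some $w$.
\end{proof}

We also verify the regret bound stated after Theorem~\ref{thm:rate}. If $\hat\theta_1\ge1/2$, integration over $x$ shows that $\sign(\phi^\top\hat\theta)$ has regret at most $\frac14\|\hat\theta/\hat\theta_1-\theta\|^2$. If $\hat\theta_1<1/2$, then $\|\hat\theta-\theta\|^2\ge1/4$, while the regret is at most $3/2$. Since $\Sigma\succeq I/3$, the regret is at most $C\|\hat\theta-\theta\|_\Sigma^2$ in both cases.

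\section{Proof of Theorem \ref{thm:moments}}\label{app:moments}

\begin{proof}
By symmetry, assume $v>0$. Consider the $n=2m+2$ functions
\[
G_{\zeta,j}(v,a)=\E_{v,a}[\one\{z=\zeta\}t^j]=\sigma(2\zeta av)\,\E_{v,a}t^j,\qquad\zeta=\pm1,\quad 0\le j\le m.
\]
By \eqref{eq:law} and \eqref{eq:laplace}, they are real analytic in $v,a>0$. We claim that they are linearly independent as functions of $a\in I$.

A linear relation on $I$ extends to all $a>0$. It has the form $\E_{v,a}P(t)+e^{-2av}\E_{v,a}Q(t)=0$ for polynomials $P,Q$. For every real $\lambda$,
\[
\E_{v,a}e^{\lambda t/a}=\frac{\cosh(av)}{\cosh\bigl(a\sqrt{v^2-2\lambda/a}\bigr)}\longrightarrow e^{\lambda/v}\qquad\text{as }a\to\infty.
\]
Thus $\E_{v,a}t^j\sim(a/v)^j$. Letting $a\to\infty$ in the relation gives first $P=0$ and then $Q=0$, which proves the claim.

Hence there are $a_1,\dots,a_n\in I$ for which the matrix $G(v)$ with columns $(G_{\zeta,j}(v,a_i))_{\zeta,j}$ is invertible. Let $\pi$ be the uniform probability vector on these points, and let $\pi'=G(v')^{-1}G(v)\pi$. For $v'$ near $v$, this vector is well defined and positive. The two rows with $j=0$ add up to the all-ones row, so the entries of $\pi'$ sum to one. The identity $G(v')\pi'=G(v)\pi$ gives the equality of moments.
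\end{proof}

\section{Proof of Theorem \ref{thm:loss}}\label{app:loss}

\begin{proof}
\emph{Part (i).} Let $R(x)=e^{x^2/2}\int_x^\infty e^{-s^2/2}ds$. Then $R'(x)=xR(x)-1$, and $0\le xR(x)\le1$ for $x\ge0$. Put $p=2|y|+y$. Substituting $r=s+y$ in \eqref{eq:H} and integrating by parts gives $H=\sum_n\mu(n)\chi(n)H_n$, where
\begin{equation}\label{eq:Hn}
H_n(y)=e^{y^2/2}\int_p^\infty r(r-2y)e^{-n^2r^2/2}dr
=\frac{e^{(y^2-n^2p^2)/2}}{n^2}\Bigl(2|y|-y+\frac{R(np)}n\Bigr).
\end{equation}
The exchange of sum and integral is valid because the integrands are nonnegative and $H_n(y)\le n^{-2}(3|y|+R(0))$. Differentiating \eqref{eq:Hn}, we find
\begin{align}
-H_n'(y)&=\frac{e^{-b_n}}{n^2}\Bigl(2+2b_n-\frac{yR(3ny)}n\Bigr),& b_n&=\frac{(9n^2-1)y^2}2,& y&>0,\label{eq:pos}\\
-H_n'(y)&=\frac{e^{-b_n}}{n^2}\Bigl(2-6b_n+\frac{|y|R(n|y|)}n\Bigr),& b_n&=\frac{(n^2-1)y^2}2,& y&<0.\label{eq:neg}
\end{align}
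Both expressions tend to $2/n^2$ at zero, so $H_n$ is continuously differentiable. We now show that the term $n=1$ dominates. Only odd $n$ occur, and $\sum_{n\ge3\text{ odd}}n^{-2}=\pi^2/8-1<0.234$.

For $y>0$, we have $0\le yR(3ny)/n\le1/3$ and $b_n\ge b_1=4y^2$. The function $(1+b)e^{-b}$ decreases on $[0,\infty)$. So \eqref{eq:pos} gives $\frac53k\le-H_1'\le2k$ and $|H_n'|\le2k/n^2$. The terms with $n\ge3$ contribute less than $k/2$ in absolute value, and therefore $k\le-H'\le\frac52k$.

For $y<0$, we have $0\le|y|R(n|y|)/n\le n^{-2}$ and $b_1=0$. So \eqref{eq:neg} gives $2\le-H_1'\le3$. For $n\ge3$,
\[
n^2|H_n'|\le\max\Bigl\{\tfrac{19}9,\ \sup_{b\ge0}(6b-2)e^{-b}\Bigr\}=\max\bigl\{\tfrac{19}9,\,6e^{-4/3}\bigr\}=\tfrac{19}9.
\]
Since $\frac{19}9\cdot0.234<\frac12$, we obtain $\frac32\le-H'\le\frac72$.

These bounds also show that the series of derivatives converges uniformly, so $H$ is continuously differentiable and termwise differentiation is valid. By \eqref{eq:Hn}, $H(y)\to0$ as $y\to\infty$. Integrating $k\le-H'\le\frac72k$ then yields
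\begin{equation}\label{eq:Hbound}
0<H(y)\le Ce^{-2y^2}\quad(y\ge0),\qquad 0<H(y)\le C(1+|y|)\quad(y\le0).
\end{equation}
Thus $\Lambda$ is finite, positive and decreasing, and $\Lambda''=-H'$. This proves (i). Moreover $\Lambda(y)\le C(1+y^2)$, so all expectations below are finite by Lemma~\ref{lem:moments}.

\emph{Part (ii).} Rescaling the integration variable in \eqref{eq:H} by $\sqrt t$ gives
\[
\psi(v;z,t)=z\int_{2|v|}^\infty(s^2-v^2)\,e^{v^2t/2}M\bigl((s+zv)\sqrt t\bigr)\,ds.
\]
On this range $s\pm v\ge s/2$. By \eqref{eq:law} and \eqref{eq:laplace}, the expected absolute value of the integrand is at most
\[
2\cosh(av)\,s^2\sum_{n\ge1}e^{-nas/2}=\frac{2\cosh(av)\,s^2}{e^{as/2}-1},
\]
which is integrable on $(0,\infty)$. Fubini's theorem and \eqref{eq:key} now give
\[
\E_{v,a}\psi(v;z,t)=\sum_{\zeta=\pm1}\zeta\int_{2|v|}^\infty(s^2-v^2)e^{-as}\,ds=0.
\]

\emph{Part (iii).} By (i), for every $w\in\R$,
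\[
\ell''(w;z,t)=t^{-1}\Lambda''(zw\sqrt t)\ge t^{-1}\one\{zw\le0\}.
\]
Each value of $z$ has probability at least $\eta(v,a)$. Independence of $z$ and $t$, together with Jensen's inequality, gives $\E_{v,a}\ell''(w;z,t)\ge\eta(v,a)/\E_{v,a}t\ge\eta(v,a)/a^2$. Apply Taylor's formula at $v$ with integral remainder, take expectations, and use (ii).

\emph{Part (iv).} By symmetry, assume $v\ge0$. Using \eqref{eq:law}, \eqref{eq:Hbound} and the integrals $I_j$ of Lemma~\ref{lem:moments},
\[
\E_{v,a}\psi(v;z,t)^2\le Ce^{av}I_3(3v)+Ce^{-av}\bigl(I_3(v)+v^2I_2(v)\bigr)\le C\,\frac{(1+av)^4}{a^6}\,e^{-2av}.
\]
Finally, $e^{-2av}\le2\eta(v,a)$.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\begin{proof}
A linear change of coordinates makes $\Sigma=I$. The Brownian rescaling $(v,a,t)\mapsto(\alpha v,a/\alpha,t/\alpha^2)$ preserves the model, and $\ell(\alpha u;z,t/\alpha^2)=\alpha^4\ell(u;z,t)$. So we may also assume $\alpha=1$. All constants below depend only on $\rho$.

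Put $q_l=1+|v_l|$, $w_l=\eta_lq_l^2$ and $Q=1+\frac12\log(1/\eta)$. From $\frac12e^{-2\rho|v_l|}\le\eta_l\le e^{-2|v_l|}$ we get
\[
q_l\le Q,\qquad w_l\le1,\qquad 1+\tfrac12\log(1/\eta_l)\le2\rho q_l.
\]
The function $x(1+\frac12\log(1/x))^2$ increases on $(0,1]$. Hence $w_l\ge\eta Q^2/(4\rho^2)$, and also $\eta Q^2\le1$. Define
\[
A_l=\E[w_l\phi_l\phi_l^\top\mid\mathcal F_{l-1}],\qquad V=\sum_{l=1}^NA_l,\qquad\lambda=\frac{N\eta Q^2}{4\rho^2}.
\]
Then $\lambda I\preceq V\preceq NI$.

\emph{Gradient at the truth.} Let $S_l=\sum_{j\le l}\psi(v_j;z_j,t_j)\phi_j$, so that $S_N=-N\nabla L_N(\theta)$. By Theorem~\ref{thm:loss}(ii), $(S_l)$ is a martingale for every boundary rule. By part (iv),
\[
\E[\psi(v_l;z_l,t_l)^2\mid\mathcal F_{l-1},\phi_l]\le C\eta_lq_l^4\le CQ^2w_l.
\]
So the conditional covariance of the $l$-th increment is at most $CQ^2A_l$. If the rule is memoryless, then $V$ is deterministic and $\E\|S_N\|_{V^{-1}}^2\le CQ^2d$.

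For a general rule, let $V_l=\lambda I+\sum_{j\le l}A_j$. This matrix is $\mathcal F_{l-1}$-measurable and increases with $l$. Therefore
\[
\E\|S_l\|_{V_l^{-1}}^2\le\E\|S_{l-1}\|_{V_{l-1}^{-1}}^2+CQ^2\,\E\tr(V_l^{-1}A_l).
\]
The inequality $1-x\le-\log x$ gives $\tr(V_l^{-1}A_l)\le\log\det V_l-\log\det V_{l-1}$. These traces thus sum to at most $d\log(1+N/\lambda)\le Cd\log(e/\eta)$. Also $V_N\preceq2V$. In both cases, Markov's inequality shows that with probability at least $1-\delta/3$,
\begin{equation}\label{eq:score}
\|S_N\|_{V^{-1}}^2\le CQ^2d\kappa/\delta.
\end{equation}

\emph{Curvature near the truth.} Let $r=1/(\rho B)$ and $p_l=|v_l|+1/\rho\in[q_l/\rho,q_l]$. If $\|\vartheta-\theta\|\le r$, then $|\phi_l^\top\vartheta|\le p_l$. Since $k$ is nonincreasing,
\[
\ell''(\phi_l^\top\vartheta;z_l,t_l)\ge t_l^{-1}k(p_l\sqrt{t_l})\ge4p_l^2e^{-4p_l^2t_l}=:m_l.
\]
We have $0\le m_l\le4Q^2$. We use \eqref{eq:law}, \eqref{eq:laplace}, and the bound $\cosh x/\cosh y\ge e^{x-y}$ for $0\le x\le y$, to get
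\[
\E_{v_l,a_l}m_l=\frac{4p_l^2\cosh(a_lv_l)}{\cosh\bigl(a_l\sqrt{v_l^2+8p_l^2}\bigr)}\ge4p_l^2e^{a_l|v_l|-3a_lp_l}\ge4e^{-3}p_l^2\,\eta(v_l,a_l).
\]
Thus $\E[m_l\phi_l\phi_l^\top\mid\mathcal F_{l-1}]\succeq cA_l$. By Lemma~\ref{lem:matrix}, with probability at least $1-\delta/3$,
\[
\sum_lm_l\phi_l\phi_l^\top\succeq\frac c2V-4Q^2B^2\log(3d/\delta)\,I.
\]
The assumption on $N$ makes the last coefficient at most $c\lambda/4$. Hence, with $c_1=c/4$,
\begin{equation}\label{eq:curv}
N\nabla^2L_N(\vartheta)\succeq c_1V\qquad\text{whenever }\|\vartheta-\theta\|\le r.
\end{equation}

\emph{Conclusion.} Assume \eqref{eq:score} and \eqref{eq:curv}. For $\|\Delta\|\le r$,
\[
N\bigl(L_N(\theta+\Delta)-L_N(\theta)\bigr)\ge-\|S_N\|_{V^{-1}}\|\Delta\|_V+\frac{c_1}2\|\Delta\|_V^2.
\]
The right side is positive when $\|\Delta\|>\epsilon$, where
\[
\epsilon^2:=\frac{4\|S_N\|_{V^{-1}}^2}{c_1^2\lambda}\le\frac{Cd\kappa}{\delta\eta N}.
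\]
The assumption on $N$ ensures $\epsilon\le r/2$. By convexity, $L_N$ attains its global minimum within distance $\epsilon$ of $\theta$. By \eqref{eq:curv}, the minimizer is unique.
\end{proof}

\section{Proof of Corollary \ref{cor:icl}}\label{app:icl}

\begin{proof}
We keep the normalization and notation of Appendix~\ref{app:rate}. Then $U=\gamma I$, where $\gamma$ is a small constant multiple of $\delta/(dQ)$. By induction, after $j$ blocks every token holds $u_l=\phi_l^\top\vartheta_j$, where $\vartheta_0=0$ and $\vartheta_{j+1}=\vartheta_j-\gamma\nabla L_N(\vartheta_j)$.

By Theorem~\ref{thm:loss}(i), $\|\nabla^2L_N\|\le\frac7{2N}\sum_l\|\phi_l\|^2/t_l$ everywhere. By Lemma~\ref{lem:moments}, this bound has expectation at most $CdQ$. It is therefore at most $1/\gamma$ with probability at least $1-\delta/3$. Assume this event, together with \eqref{eq:score} and \eqref{eq:curv}.

Let $\Delta_j=\vartheta_j-\hat\theta$. Convexity and smoothness give $\gamma\|\nabla L_N(\vartheta_j)\|^2\le\langle\nabla L_N(\vartheta_j),\Delta_j\rangle$, so
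\[
\|\Delta_{j+1}\|^2\le\|\Delta_j\|^2-\gamma\langle\nabla L_N(\vartheta_j),\Delta_j\rangle.
\]
Since $\|\theta\|^2=\E v_1^2\le Q^2$ and $r\le1$, it follows that $\|\Delta_j\|\le\|\hat\theta\|\le2Q$. By \eqref{eq:curv}, $\nabla^2L_N\succeq c\eta Q^2I$ within distance $r/2$ of $\hat\theta$. This ball contains at least a fraction $r/(4Q)$ of the segment from $\hat\theta$ to $\vartheta_j$. Hence
\[
\langle\nabla L_N(\vartheta_j),\Delta_j\rangle\ge\frac{c\eta Qr}4\|\Delta_j\|^2,
\qquad
\|\Delta_T\|^2\le4Q^2\exp\Bigl(-\frac{c'\delta\eta T}{dB}\Bigr).
\]
For the stated $T$, this is at most $Q^2/N\le1/(\eta N)$. The prediction error equals $\|\vartheta_T-\theta\|^2\le2\|\Delta_T\|^2+2\epsilon^2$, which proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
We use two standard facts about models that are differentiable in quadratic mean \cite[Section 25.5 and Theorem 8.11]{vdv}. First, discarding part of an observation preserves this property, and the new score is the conditional expectation of the old one. Second, suppose the Fisher information $\mathcal I$ at $\theta_0$ is invertible. Then, for every neighborhood of $\theta_0$, every $x>0$ and every sequence of estimators from i.i.d.\ data,
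\[
\liminf_N\sup_\theta\PP_\theta\bigl(N\|\tilde\theta_N-\theta\|_\Sigma^2>x\bigr)\ge\PP\bigl(\|G\|_\Sigma^2>x\bigr),\qquad G\sim\mathcal N(0,\mathcal I^{-1}),
\]
where the supremum is over that neighborhood.

It suffices to find a drift $v_0$ and boundary laws $\pi_v$ on $[\alpha,3\alpha]$, for $v$ near $v_0$, with two properties. The mistake rate exceeds $\eta$, and the law of $(z,t)$ is differentiable in quadratic mean at $v_0$ with information $0<J\le C\alpha^2\eta$. Indeed, use $\pi_{\theta_j}$ on the feature $e_j$, and take $\theta_0=(v_0,\dots,v_0)$. Then $\mathcal I=(J/d)I$ and $\Sigma=I/d$. So $J\|G\|_\Sigma^2$ is chi-squared with $d$ degrees of freedom, and it exceeds $d/4$ with probability at least $1/2$. Taking $x=d/(4J)$ proves the theorem.

If $\eta\ge e^{-2}/7$, take $v_0=0$ and the constant boundary $\alpha$. The mistake rate is near $1/2$, and $J=\alpha^2\le7e^2\alpha^2\eta$.

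Otherwise, define $m>1$ by $e^{-2m}=7\eta$, and take $v_0=m/\alpha$. Brownian rescaling preserves $J/\alpha^2$ and the mistake rate, so assume $v_0=1$ and $\alpha=m$. On $[m,3m]$, define
\[
Y(a)=\frac{a^2-m^2}2\in[0,4m^2],\qquad
\pi_v(da)\propto\exp\bigl\{-(a-m)+(v-1)(Y(a)-a)\bigr\}\,da.
\]
At $v=1$ the normalizing constant is $1-e^{-2m}\in[\frac12,1]$. The mistake rate is at least
\[
\int_m^{3m}e^{-(a-m)}\tfrac12e^{-2a}\,da=\tfrac16e^{-2m}(1-e^{-6m})>\eta,
\]
and it stays above $\eta$ for $v$ near $1$. By \eqref{eq:law}, the law of $(a,z,t)$ is a smooth curve in an exponential family. Its score at $v=1$ is $\xi-\E\xi$, where
\[
\xi=Y(a)-a+za-t.
\]
Hence $J=\operatorname{Var}(\E[\xi\mid z,t])\le\E\bigl(\E[\xi\mid z,t]\bigr)^2$. Also $J>0$, because $\xi+t$ is bounded and $t$ is not. We bound the contributions of the two choices separately.

\emph{Mistakes.} For $a\ge1$, we have $\E_{1,a}e^{t/(2a)}=\cosh a/\cosh(a\sqrt{1-1/a})\le e$, and so $\E_{1,a}t^2\le Ca^2$. Also $Y(a)\le2m(a-m)$. By Jensen's inequality and the independence of $z$ and $t$ given $a$, the event $z=-1$ contributes at most
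\[
\E[\xi^2\one\{z=-1\}]\le C\int_m^{3m}e^{-(a-m)}e^{-2a}m^2\bigl(1+(a-m)^2\bigr)da\le Cm^2e^{-2m}.
\]

\emph{Correct responses.} On $z=1$ we have $\xi=Y(a)-t$, and the joint density of $(a,t)$ is $e^{m-t/2}f_a(t)/(1-e^{-2m})$. So the conditional density of $a$ given $t$ is proportional to $f_a(t)$. We claim that
\begin{equation}\label{eq:cancel}
\bigl|\E[\xi\mid z=1,t]\bigr|\le C(m^2+t)\,e^{-4m^2/t}.
\end{equation}
For $t>m^2$ this follows from $|\xi|\le4m^2+t$, so let $t\le m^2$. If $f_a$ were replaced by $g_a$, then $Y$ would have density proportional to $e^{-Y/t}$ on $[0,4m^2]$. Its mean would be
\[
t-\frac{4m^2}{e^{4m^2/t}-1}.
\]
For $t\le m^2\le a^2$, the series in \eqref{eq:law} is alternating with decreasing terms. Thus $1-3e^{-4m^2/t}\le f_a(t)/g_a(t)\le1$. The replacement therefore changes the conditional law by at most $Ce^{-4m^2/t}$ in total variation, and the mean of $Y$ by at most $Cm^2e^{-4m^2/t}$. This proves \eqref{eq:cancel}.

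The density of $t$ on the event $z=1$ is at most
\[
2e^{m-t/2}\int_m^\infty g_a(t)\,da=2e^{m-t/2}(2\pi t)^{-1/2}e^{-m^2/(2t)}.
\]
By the arithmetic--geometric mean inequality, $t/2+17m^2/(2t)\ge t/10+3.6m$. So this event contributes at most
\[
Ce^m\int_0^\infty(m^2+t)^2\,t^{-1/2}e^{-t/2-17m^2/(2t)}\,dt\le Cm^4e^{-2.6m}\le Ce^{-2m}.
\]
Adding the two contributions gives $J\le Cm^2e^{-2m}=7C\alpha^2\eta$.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}\label{lem:moments}
For integers $j\ge0$ and all $a>0$, $r\ge0$,
\[
I_j(r):=\int_0^\infty t^{-j}e^{-r^2t/2}f_a(t)\,dt\le C_j\,a^{-2j}(1+ar)^je^{-ar}.
\]
Consequently, $\E_{v,a}t^{-j}\le2C_j\,a^{-2j}(1+a|v|)^j$.
\end{lemma}

\begin{proof}
The case $j=0$ follows from \eqref{eq:laplace}. Since $t^{-1}e^{-r^2t/2}=\int_r^\infty se^{-s^2t/2}ds$, induction gives
\[
I_j(r)=\int_r^\infty sI_{j-1}(s)\,ds\le C_{j-1}a^{-2j}\int_{ar}^\infty(1+x)^je^{-x}dx\le C_ja^{-2j}(1+ar)^je^{-ar}.
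\]
Finally, $\E_{v,a}t^{-j}=2\cosh(av)I_j(|v|)$ by \eqref{eq:law}.
\end{proof}

\begin{lemma}\label{lem:matrix}
Let $X_1,\dots,X_N$ be adapted symmetric $d\times d$ matrices with $0\preceq X_l\preceq bI$, and let $\bar X_l=\E[X_l\mid\mathcal F_{l-1}]$. With probability at least $1-\delta$,
\[
\sum_lX_l\succeq\frac12\sum_l\bar X_l-b\log(d/\delta)\,I.
\]
\end{lemma}

\begin{proof}
We follow \cite{tropp}. Lieb's concavity theorem gives $\E\tr\exp(A+Z)\le\tr\exp(A+\log\E e^Z)$ for a fixed symmetric $A$ and a bounded random symmetric $Z$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\log\E[e^{-X_l/b}\mid\mathcal F_{l-1}]\preceq-\bar X_l/(2b)$. Hence
\[
\tr\exp\Bigl(\frac1b\sum_{j\le l}\bigl(\tfrac12\bar X_j-X_j\bigr)\Bigr)
\]
is a nonnegative supermartingale with initial value $d$. Its final value is at most $d/\delta$ with probability at least $1-\delta$. On this event, the largest eigenvalue of the exponent is at most $\log(d/\delta)$.
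\end{proof}

\end{document}
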